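# Necessary and Sufficient Conditions for Identifying Sparse Latent Structures in Restricted Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cognitive diagnosis model links $J$ binary items to $K$ binary attributes through a $Q$-matrix. Xu and Shang (2018) asked when this matrix can be recovered without knowing the form of the item responses, and gave sufficient conditions. We give a necessary and sufficient condition for sparse designs, both in their model and in its G-DINA submodel. Suppose that each attribute has at least $2\log_2(J+1)$ other attributes with which it shares no item. Then $Q$ is identifiable at all parameter values if and only if it contains two identity submatrices and the columns of the remaining rows are pairwise incomparable. Sufficiency does not need sparsity. For an arbitrary $Q$, the same condition decides whether identifiability survives the addition of unrelated, well-measured attributes. Necessity comes from a new source of nonidentifiability: poorly separated latent classes can be merged, and the freed labels can be used to change rows of $Q$. It follows that an identifiable design in which no attribute has two single-attribute items needs at least $(1-o(1))K^2/2$ items. We also find the exact length of the shortest identifiable test for $K\ge50$, and draw consequences for estimating $K$ and for validating a provisional $Q$-matrix.

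**Keywords:** Restricted latent class models; identifiability; cognitive diagnosis; $Q$-matrix; Sperner family.

## 1 Introduction

**Learning the $Q$-matrix without a response model.** In cognitive diagnosis, responses to test items are used to decide which of several skills a subject has mastered. The $Q$-matrix records the skills that each item requires. Experts can get it wrong, so one would like to learn it from data. An analyst who does not know $Q$ rarely knows how the skills combine within an item either. Some items may follow the conjunctive DINA model (Junker and Sijtsma, 2001). Others may need the G-DINA model (de la Torre, 2011) or, equivalently, the log-linear model LCDM (Henson, Templin and Willse, 2009).

Xu and Shang (2018) therefore posed the identifiability problem for a family containing all of these models. They stressed that a result for generic parameters is not enough, because DINA is a null set of this family. Their sufficient conditions ask for two identity submatrices in $Q$ and for a separation property of the remaining item parameters. For DINA items, that property amounts to a third identity submatrix. Single-attribute, or *pure*, items are hard to write. They left open what happens without them, and suggested that $Q$ might then still be identifiable near a provisional matrix.

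**Identifiability issues and earlier work.** When both the true and the competing model are DINA, the problem is well understood. Gu and Xu (2021) characterized joint identifiability of $Q$ and the parameters, for which one identity submatrix is needed. Lin and Xu (2026) characterized identifiability of $Q$ in Boolean factor models. They also showed that the DINA $Q$-matrix can be identified with no pure items.

For general response models, the known sufficient conditions do not match the necessary ones. Xu (2017) and Gu and Xu (2020) treat a known $Q$. Fang, Liu and Ying (2019) obtain identifiability from three identity submatrices through the theorem of Kruskal (1977). Chen, Culpepper and Liang (2020), Gu and Xu (2021) and Culpepper (2023) relax the pure-item requirement for generic or suitably nondegenerate parameters. Lee and Gu (2025) replace the identity submatrices by triangular ones, assuming that each item distinguishes all configurations of its attributes. This excludes DINA items with several attributes. Gu (2025) recovers the graph from matrix ranks when every attribute has two pure items. That argument separates such matrices from one another, whereas the definition of Xu and Shang admits every competitor.

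**Main contributions.** We solve the problem of Xu and Shang for sparse designs (Theorem 1). The $Q$-matrix is identifiable exactly when

- every attribute has two pure items, and
- for each ordered pair of distinct attributes, at least three items require the first but not the second.

Thus the third identity submatrix can be replaced by about $\log_2K$ items. The second cannot be removed from a sparse design, however the other items are arranged. The results for DINA and for generic parameters suggest that pure items are a technical convenience. For strict identifiability of sparse designs under an unknown response model, they are unavoidable.

The obstruction has, to our knowledge, not been noticed before. If an attribute has fewer than two pure items, many pairs of DINA classes can be merged without changing the response distribution. We show that $J(J+1)$ freed class labels suffice to plant an artificial class that outperforms all others on every item. This changes $Q$ (Theorem 2). The construction also gives lower bounds on test length that hold for all designs. In bounded-degree designs it shows that knowing all but a bounded number of rows does not restore identifiability.

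Section 2 defines the models, and Section 3 states the identifiability results. Section 4 treats estimation, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 $Q$-restricted latent class models

We identify binary vectors with subsets of $[K]=\{1,\dots,K\}$. An attribute profile is a set $\alpha\subseteq[K]$, and the $j$th row of $Q$ is the set $q_j$ of attributes required by item $j$. Throughout, $K\ge2$ and the true $Q$ has no zero row or column.

For $x\in[0,1]^J$, let $P_x$ be the law of independent Bernoulli variables with means $x_1,\dots,x_J$. The response vector $\mathbf R$ has distribution

$$\mathbb P(Q,\Theta,\mathbf p)=\sum_{\alpha\subseteq[K]}p_\alpha P_{\theta_\alpha},\qquad \theta_\alpha=(\theta_{1,\alpha},\dots,\theta_{J,\alpha}),\tag{1}$$

where all $p_\alpha>0$. The *general model* is that of Xu and Shang. It assumes that each item has a ceiling $c_j$ with

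$$\theta_{j,\alpha}=c_j\ \text{ if }\alpha\supseteq q_j,\qquad \theta_{j,\emptyset}\le\theta_{j,\alpha}<c_j\ \text{ otherwise.}\tag{2}$$

**Example 1 (G-DINA and LCDM).** The *G-DINA model* is the submodel in which attributes that are not required have no effect:

$$\theta_{j,\alpha}=\theta_{j,\alpha\cap q_j}.\tag{3}$$

When all probabilities lie in $(0,1)$, this is also the LCDM subject to (2).

**Example 2 (DINA).** In the DINA model, $\theta_{j,\alpha}=g_j$ whenever $\alpha\not\supseteq q_j$, where $0<g_j<c_j<1$. Both (2) and (3) hold.

"Either model" below means the general model or the G-DINA model. Our positive results are proved in the larger of the two. The counterexamples in Theorems 1 and 2 lie in the smaller, with all probabilities in $(0,1)$.

## 3 Identifiability results

Write $\bar Q\sim Q$ if the two matrices agree up to a permutation of columns.

**Definition 1.** Fix either model. The matrix $Q$ is *identifiable* if, for all admissible $(\Theta,\mathbf p)$, the equality $\mathbb P(Q,\Theta,\mathbf p)=\mathbb P(\bar Q,\bar\Theta,\bar{\mathbf p})$ with a $J\times K$ matrix $\bar Q$ and admissible $(\bar\Theta,\bar{\mathbf p})$ implies $\bar Q\sim Q$. It is *jointly identifiable* if the equality implies that the two triples coincide after relabeling the attributes.

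The first condition below is that of Xu and Shang. The second replaces their condition C2 and involves $Q$ alone.

- **C1.** After row permutation, $Q$ consists of two copies of $\mathcal I_K$ followed by a matrix $Q'$.
- **C2′.** For all $k\ne l$, some row of $Q'$ contains $k$ but not $l$.

So C2′ says that the columns of $Q'$ are pairwise incomparable as sets. Incomparability of the columns of the whole matrix is the "subset condition" used by Kivva et al. (2021) and Lee and Gu (2025). Here it must hold after two identity submatrices are removed.

Call an attribute *deficient* if it has fewer than two pure items. Two distinct attributes are *partners* if some item requires both. A set $F\subseteq[K]\setminus\{k\}$ is *$k$-free* if $F\cup\{k\}$ contains no row $q_j$ with $k\in q_j$ and $|q_j|\ge2$. A subject with profile $F$ who acquires $k$ thus masters no new multi-attribute item. Subsets of $k$-free sets are $k$-free. Let $N_k$ be the number of $k$-free sets. Our sparsity condition is the following.

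- **S.** If there are deficient attributes, at least one of them has $N_k>J(J+1)$.

Condition S holds if some deficient attribute $k$ has at most $K-1-2\log_2(J+1)$ partners, or is required by at most that many items. Indeed, delete from $[K]\setminus\{k\}$ one partner for each multi-attribute item requiring $k$. What remains is $k$-free, so $N_k\ge(J+1)^2$.

**Theorem 1.** *The following hold in either model.*

*(a) Under C1 and C2′, $Q$ is jointly identifiable, and no model with fewer than $K$ attributes gives the same distribution.*

*(b) Suppose that some deficient attribute has $N_k>J(J+1)$, or that C1 holds and C2′ fails. Then every DINA distribution under $Q$ with independent attributes is also a G-DINA distribution under some $\bar Q\nsim Q$.*

*Consequently, under S, the following are equivalent: $Q$ is identifiable; $Q$ is jointly identifiable; C1 and C2′ hold.*

The main part of (b) follows from the next theorem, applied with $B=[K]$.

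**Theorem 2.** *Let $k$ be deficient and let $k\in B\subseteq[K]$. Let $\mathcal J_B$ be the set of items that require some attribute in $B$. Put $n=|\mathcal J_B|$ and $C=\bigcup_{j\in\mathcal J_B}q_j$. Suppose that more than $n(n+1)$ of the $k$-free sets contain $[K]\setminus B$.*

*Then every DINA distribution under $Q$ is a G-DINA distribution under the matrix obtained by replacing each row in $\mathcal J_B$ with $[K]$. If the attributes are independent, the same holds with $C$ in place of $[K]$.*

**Example 3.** Consider the simulation designs $Q_4$ and $Q_5$ of Xu and Shang (2018, Section 5). They have exactly two identity submatrices, and their remaining rows include all pairs along a cycle through the attributes. Hence C1 and C2′ hold. Under DINA, their condition C2 fails for these designs, since no remaining item separates $\emptyset$ from $\{k\}$. Theorem 1(a) covers them.

**Example 4.** Let $K=14$. Take one pure item per attribute and two items for each pair $\{k,k+1\}$, with indices modulo $K$, so that $J=42$. By Gu and Xu (2021), this design is identifiable within the DINA model and generically identifiable within the G-DINA model. However, $N_k=2^{11}>42\cdot43$. By Theorem 2, every DINA distribution under this design is also a G-DINA distribution under the all-ones matrix.

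Three consequences need no sparsity assumption. The first gives the exact form of Corollary 1 of Xu and Shang.

**Corollary 1.** *In the general model, $Q$ is jointly identifiable if and only if C1 and C2′ hold.*

Tests are often administered in batteries. Let $Q^{[h]}$ be obtained from $Q$ by adding $h$ new attributes, each measured by three new pure items.

**Corollary 2.** *In either model, the following are equivalent:*

1. *$Q$ satisfies C1 and C2′.*
2. *$Q^{[h]}$ is identifiable for every $h\ge1$.*
3. *$Q^{[h]}$ is identifiable for some $h$ with $2^h\ge(J+3h+1)^2$.*

Next, let $m_K$ be the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge K$. Then $m_K=\log_2K+O(\log\log K)$.

**Corollary 3.** *If $Q$ is identifiable in either model and has $u$ deficient attributes, then it has at least*

$$u\left\{\frac{K-1}2-2\log_2(J+1)\right\}\tag{4}$$

*multi-attribute items. In particular, $J\ge(1-o(1))K^2/2$ when all attributes are deficient. For $K\ge50$, the shortest identifiable test has exactly $2K+m_K$ items.*

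**Remark 1.** If the model is known to be DINA, $K+O(\log K)$ items suffice (Gu and Xu, 2021). For large $K$, not knowing the response model therefore doubles the minimal test length. By (4), each attribute that lacks a second pure item must be paid for with about $K/2$ multi-attribute items, as long as $\log J=o(K)$.

Some restriction like S is needed in Theorem 1, as very long tests show.

**Proposition 1.** *Suppose that the columns of $Q$ are pairwise incomparable and that each distinct row occurs at least $2^{K+1}$ times. Then $Q$ is identifiable in either model.*

**Remark 2.** Take $r$ items for each pair $\{k,k+1\}$ modulo $K\ge3$, and no pure items. This design is not identifiable when $rK(rK+1)<2^{K-3}$, and it is identifiable when $r\ge2^{K+1}$. Repetition can thus replace pure items here, but only at exponential cost. Even then, Corollary 2 shows that identifiability is lost once enough unrelated attributes are added.

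## 4 Estimation of the $Q$-matrix

### 4.1 Likelihood-based estimation with an unknown number of attributes

Suppose that $N$ independent response vectors are observed. For a candidate $\bar Q$ with $\bar K$ columns, let $\ell_N(\bar Q)$ be the supremum of the log-likelihood over either model. Fix $K_{\max}\ge K$, and let $\hat Q$ minimize

$$-\ell_N(\bar Q)+\lambda_N\Big(J\bar K^2+\sum_j|\bar q_j|\Big)\tag{5}$$

over all candidates with $\bar K\le K_{\max}$. The penalty ranks candidates first by the number of attributes and then by the number of ones.

**Proposition 2.** *Suppose that the data follow the fitted model with a matrix $Q$ satisfying C1 and C2′. If $\lambda_N\to\infty$ and $\lambda_N/N\to0$, then with probability tending to one, $\hat Q$ has $K$ columns and $\hat Q\sim Q$.*

No condition on the Fisher information is required. Without the second pure items, even $K$ can be lost.

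**Proposition 3.** *Suppose that each attribute has at most $D$ partners and that $u$ attributes are deficient. Then every DINA distribution under $Q$ with independent attributes is a G-DINA distribution with $\bar K$ attributes, whenever*

$$2^{\bar K}\ge2^K(1-2^{-D-1})^{u/(D^2+1)}+2J(J+1).$$

**Remark 3.** Let $D$ be fixed, $u$ proportional to $K$, and $J$ polynomial in $K$. For large $K$, one can take $\bar K\le(1-\varepsilon)K$ for some $\varepsilon>0$. The competitor has fewer than $(J+1)2^{\bar K}$ parameters, which is less than the $2^K-1$ class proportions of the true model alone. Both models fit exactly, so their maximized log-likelihoods differ by $O_p(1)$. Hence BIC with unrestricted class proportions prefers the competitor, with probability tending to one.

### 4.2 Validation of a provisional $Q$-matrix

Xu and Shang (2018, Remark 4) suggested that a nonidentifiable $Q$ may be identifiable among matrices close to a provisional one. In bounded-degree designs, the following result limits this possibility to a radius that does not grow with the test.

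**Proposition 4.** *For all $\Delta,D\ge1$ there are constants $K_0$ and $t$ with the following property. Suppose that $K\ge K_0$, that each attribute is required by at most $\Delta$ items and has at most $D$ partners, and that C1 and C2′ do not both hold.*

*Then every DINA distribution under $Q$ with independent attributes is a G-DINA distribution under some $\bar Q\nsim Q$. This $\bar Q$ differs from $Q$ in at most $t$ rows, and each changed row has at most $t$ ones.*

For these designs there are only two possibilities. Either $Q$ can be learned with no provisional matrix at all, or no procedure is consistent at all parameter values even when the provisional matrix is known to have at most $t$ wrong rows.

## 5 Discussion

Conditions C1 and C2′ characterize identifiability of the $Q$-matrix under S. For every design, they characterize joint identifiability in the general model, and identifiability that persists in a test battery. The resulting design rule is to write two pure items per attribute and to choose the other items so that no attribute always appears together with a fixed second one.

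The results have three limits. First, we do not decide identifiability of $Q$ alone for all designs that violate S. These include short tests with few attributes, some of them deficient. There is also a gap between the two exponential bounds in Remark 2.

Second, the competitors in Theorem 2 satisfy (2) and (3) but need not increase in every attribute. The exact condition under that stronger monotonicity remains open, although C1 and C2′ remain sufficient.

Third, nonidentifiability concerns the response distribution. When $K$ is known, a sparsity penalty may still select the true matrix, because the competitors in Theorem 2 have more ones. It then does so through a preference that the data cannot test.

## Appendix: Proofs

### A.1 Proof of Theorem 1(a)

We use the triangular moment matrices of Xu (2017) and the classical simultaneous diagonalization argument (Leurgans, Ross and Abel, 1993). The additional ideas are to read $Q'$ from eigenvalue multiplicities and to fix the pure rows by positivity.

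Order the items so that $q_k=q_{K+k}=\{k\}$. Define matrices indexed by $\gamma,\alpha\subseteq[K]$:

$$U_{\gamma,\alpha}=\prod_{k\notin\gamma}(c_k-\theta_{k,\alpha}),\qquad V_{\gamma,\alpha}=\prod_{k\notin\gamma}(c_{K+k}-\theta_{K+k,\alpha}).$$

By (2), these entries are nonzero exactly when $\alpha\subseteq\gamma$. In any ordering of subsets that extends inclusion, $U$ and $V$ are therefore lower triangular and invertible. Put $W=\operatorname{diag}(p_\alpha)$ and $\Lambda_j=\operatorname{diag}(\theta_{j,\alpha})$. For a competing model, define $\bar U,\bar V,\bar W,\bar\Lambda_j$ in the same way, using $\bar\theta$ and $\bar{\mathbf p}$ but keeping the *true* constants $c_j$.

**Lemma 1.** *Assume C1. Let any mixture of at most $2^K$ product distributions equal $\mathbb P(Q,\Theta,\mathbf p)$. Then it has exactly $2^K$ components, all weights are positive, and $\bar U,\bar V$ are invertible. The matrix $M=\bar U^{-1}U$ satisfies*

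$$MWV^\top=\bar W\bar V^\top,\tag{A.1}$$

$$M_{\beta,\alpha}\ne0\ \Longrightarrow\ \bar\theta_{j,\beta}=\theta_{j,\alpha}\ \text{ for all }j>2K.\tag{A.2}$$

*In particular, there is a bijection $\sigma$ with $\bar\theta_{j,\sigma(\alpha)}=\theta_{j,\alpha}$ for all $\alpha$ and all $j>2K$.*

*Proof.* Take the expectation of

$$\prod_{k\notin\gamma}(c_k-R_k)\prod_{k\notin\gamma'}(c_{K+k}-R_{K+k})$$

under both models, with and without an extra factor $R_j$, $j>2K$. This gives

$$UWV^\top=\bar U\bar W\bar V^\top,\qquad U\Lambda_jWV^\top=\bar U\bar\Lambda_j\bar W\bar V^\top.$$

The first matrix has rank $2^K$, which proves the first assertions and (A.1). The second identity then gives $M\Lambda_j=\bar\Lambda_jM$, which is (A.2). A nonzero term in the expansion of $\det M$ supplies $\sigma$. ∎

Now let $(\bar Q,\bar\Theta,\bar{\mathbf p})$ satisfy (2), have at most $K$ attributes, and give the same distribution. By Lemma 1 it has exactly $K$ attributes.

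*Step 1: the rows of $Q'$.* The bijection $\sigma$ gives $\bar c_j=c_j$ for $j>2K$. For a set $I$ of such items, write $q(I)=\bigcup_{j\in I}q_j$. The profiles at the ceiling of every item in $I$ are those containing $q(I)$. Counting them in both models gives

$$2^{K-|q(I)|}=2^{K-|\bar q(I)|}.$$

So $Q'$ and the corresponding rows of $\bar Q$ have the same number of columns vanishing on $I$, for every $I$. By inclusion–exclusion they have the same multiset of columns. Relabel the competing attributes so that $\bar q_j=q_j$ for $j>2K$.

*Step 2: the pure rows.* Let $\Pi$ be the diagonal indicator matrix of $\{\alpha:\alpha\supseteq q(I)\}$. In both models, this is the set of profiles at the ceiling of all items in $I$. So (A.2) gives $M\Pi=\Pi M$. With (A.1),

$$U\Pi WV^\top=\bar U\Pi\bar W\bar V^\top.$$

The entries indexed by $([K]\setminus\{k\},[K])$ and $([K],[K]\setminus\{k\})$ show that, for $a\in\{k,K+k\}$,

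$$\sum_{\alpha\supseteq q(I)}p_\alpha(c_a-\theta_{a,\alpha})=\sum_{\alpha\supseteq q(I)}\bar p_\alpha(c_a-\bar\theta_{a,\alpha}).\tag{A.3}$$

First let $I$ contain all items of $Q'$. By C2′, $q(I)=[K]$, so (A.3) gives $\bar c_a=c_a$. All terms on the right of (A.3) are therefore nonnegative, for every $I$.

Next let $I=\{j\}$ with $k\in q_j$. The left side vanishes, so $\bar\theta_{a,q_j}=\bar c_a$, that is, $\bar q_a\subseteq q_j$. By C2′, the rows of $Q'$ containing $k$ intersect in $\{k\}$. Hence $\bar q_a\subseteq\{k\}$. If $\bar q_a$ were empty, $\bar U$ or $\bar V$ would have a zero row. Thus $\bar Q=Q$.

*Step 3: the parameters.* Now $\bar U$ and $\bar V$ are also lower triangular, so $M=\bar U^{-1}U$ is lower triangular. By (A.1), $M=\bar W\bar V^\top(V^\top)^{-1}W^{-1}$ is upper triangular. Hence $M$ is diagonal.

The row indexed by $[K]$ consists of ones in each of $U,\bar U,V,\bar V$. So $U=\bar UM$ forces $M$ to be the identity. Then (A.1) gives $W=\bar W$ and $V=\bar V$, and (A.2) gives $\Lambda_j=\bar\Lambda_j$ for $j>2K$. Therefore $(\bar\Theta,\bar{\mathbf p})=(\Theta,\mathbf p)$. ∎

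### A.2 Proof of Theorem 2

The key step is that any prescribed class can be planted inside any other, at the cost of quadratically many additional classes.

**Lemma 2.** *Let $x,y\in(0,1)^n$, and let $\mathcal N\subseteq(0,1)^n$ be a neighborhood of $x$. Then $P_x$ is a mixture, with positive weights, of $P_y$ and at most $n(n+1)$ distributions $P_z$ with $z\in\mathcal N$.*

*Proof.* For $z$ close to $x$, put

$$z^{(h)}=(z_1,\dots,z_{h-1},\,2x_h-z_h,\,x_{h+1},\dots,x_n).$$

A Bernoulli law with mean $x_h$ is the equal mixture of those with means $z_h$ and $2x_h-z_h$. Applying this to one coordinate at a time gives

$$P_x=2^{-n}P_z+\sum_{h=1}^n2^{-h}P_{z^{(h)}}.\tag{A.4}$$

Choose distinct $s_0,\dots,s_n>0$ so small that the points $z_i=x+s_i(y-x)$ and all $z_i^{(h)}$ lie in $\mathcal N$. The map $s\mapsto P_{x+s(y-x)}$ is a polynomial of degree at most $n$. Lagrange interpolation at $s=1$ gives

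$$P_y=\sum_{i=0}^nL_iP_{z_i},\qquad\sum_iL_i=1.$$

For each $i$ with $L_i>0$, eliminate $P_{z_i}$ using (A.4). Rearranging,

$$2^n\Big(\sum_{L_i>0}L_i\Big)P_x=P_y+\sum_{L_i<0}|L_i|P_{z_i}+\sum_{L_i>0}\sum_{h=1}^n2^{n-h}L_iP_{z_i^{(h)}}.$$

All coefficients are positive, and each of the $n+1$ indices $i$ contributes at most $n$ terms on the right. ∎

To prove the theorem, fix $\gamma$ with $C\setminus B\subseteq\gamma\subseteq[K]\setminus B$, and condition on $\alpha\setminus B=\gamma$. The items outside $\mathcal J_B$ then have fixed success probabilities and are independent of the other items. The items in $\mathcal J_B$ follow a mixture of $2^{|B|}$ product distributions, indexed by $F=\alpha\cap B$. We rewrite this mixture in three steps.

*Merging.* Suppose that $F\subseteq B\setminus\{k\}$ and that $F\cup([K]\setminus B)$ is $k$-free. Then $F\cup\gamma$ is also $k$-free. Under DINA, the components $F$ and $F\cup\{k\}$ can differ only on a pure item of $k$, and there is at most one such item. Their mixture is therefore a single product distribution, with means in $[g_j,c_j]$.

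Merge these disjoint pairs for all nonempty such $F$. This removes at least $n(n+1)$ components. The component $F=\emptyset$, whose means are the $g_j$, is untouched.

*Planting.* Let $P_x$ be the component that now contains $F=B$. Since $B\cup\gamma\supseteq C$, we have $g_j<x_j\le c_j$ for all $j\in\mathcal J_B$. Choose $y_j\in(c_j,1)$, and apply Lemma 2 with $\mathcal N=\prod_j(g_j,y_j)$. The resulting mixture has at most $2^{|B|}$ components. One of them is $P_y$, and all others have means in $[g_j,y_j)$.

*Labeling.* Split a component other than $P_y$ into identical copies until there are exactly $2^{|B|}$ components. Label them by the subsets of $B$, giving the label $B$ to $P_y$ and the label $\emptyset$ to the component with means $g_j$. The weights define a new positive conditional law of $\alpha\cap B$ given $\gamma$.

For the first claim, perform this rewriting only for $\gamma=[K]\setminus B$. The response distribution is unchanged, and so are the parameters of the items outside $\mathcal J_B$. An item $j\in\mathcal J_B$ now has its maximum $y_j$ only at the profile $[K]$, and its minimum $g_j$ at $\emptyset$. So (2) holds with $\bar q_j=[K]$, and (3) is vacuous for this item.

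For the second claim, independence makes the conditional mixture the same for all $\gamma\supseteq C\setminus B$. Use one and the same rewriting for all of them. For $j\in\mathcal J_B$, the new $\bar\theta_{j,\alpha}$ depends only on $\alpha\cap C$. It equals its maximum $y_j$ exactly when $\alpha\supseteq C$, and it equals its minimum $g_j$ at $\emptyset$. So (2) and (3) hold with $\bar q_j=C$. ∎

### A.3 Proofs of Theorem 1(b) and the corollaries

*Proof of Theorem 1(b).* Suppose that a deficient $k$ has $N_k>J(J+1)$. Theorem 2 with $B=[K]$ reproduces the distribution under the all-ones matrix. This proves the claim unless $Q$ is itself the all-ones matrix. In that case the DINA distribution has only two distinct components, and it also arises when every row is $\{1\}$.

Now suppose that C1 holds and that every row of $Q'$ containing $k$ also contains $l\ne k$. We use the classical nonidentifiability of two classes observed through two items (see Goodman, 1974).

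Condition on $\alpha\setminus\{k\}=\beta$, where $l\notin\beta$. Only the items $k$ and $K+k$ then depend on attribute $k$. Their success probabilities are $c_j-(c_j-g_j)Z$, where $Z$ indicates that $k\notin\alpha$. By independence, $\pi=EZ$ does not depend on $\beta$. The joint law of the two responses depends on $Z$ only through its mean and variance.

For a small $v_0>0$, put

$$v_1=\pi+\frac{\pi(1-\pi)}{\pi-v_0}>1.$$

The variable with values $v_0,v_1$ and mean $\pi$ has variance $\pi(1-\pi)$. So it can replace $Z$ for every such $\beta$, with the value $v_0$ labeled as mastery of $k$. For $j\in\{k,K+k\}$, the new success probability is $c_j-(c_j-g_j)\zeta$, where

$$\zeta=v_1,\ v_0,\ 1,\ 0\quad\text{according as}\quad\alpha\cap\{k,l\}=\emptyset,\ \{k\},\ \{l\},\ \{k,l\}.$$

For small $v_0$, these probabilities lie in $(0,1)$. They satisfy (2) and (3) with $\bar q_k=\bar q_{K+k}=\{k,l\}$. The new matrix has two more ones than $Q$, so $\bar Q\nsim Q$. ∎

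*Proof of Corollary 1.* By Theorem 1, only the case of a deficient attribute $k$ remains. Take DINA parameters, and move a small fraction $\varepsilon$ of the mass of $\emptyset$ to $\{k\}$. If $k$ has no pure item, the distribution is unchanged. If it has one pure item $a$, also set

$$\bar\theta_{a,\emptyset}=c_a-\frac{c_a-g_a}{1-\varepsilon}.$$

The two classes differ only on item $a$, and their combined mean for that item is preserved. So the distribution is again unchanged, and (2) still holds. Since $\bar p_\emptyset\ne p_\emptyset$, joint identifiability fails. ∎

*Proof of Corollary 2.* The matrix $Q^{[h]}$ satisfies C1 and C2′ if and only if $Q$ does. Here we use that C2′ makes every column of $Q'$ nonzero. So statement 1 implies statement 2 by Theorem 1(a), and statement 2 implies statement 3.

A deficient attribute of $Q^{[h]}$ is one of the original attributes, and none of the $h$ new attributes is its partner. So its number of free sets is at least $2^h$. For $h$ as in statement 3, S therefore holds for $Q^{[h]}$, and Theorem 1 gives statement 1. ∎

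*Proof of Corollary 3.* Let $k$ be deficient. By Theorem 1(b), $N_k\le J(J+1)$. So every $k$-free set has fewer than $2\log_2(J+1)$ elements.

Choose $F\subseteq[K]\setminus\{k\}$ uniformly at random. For each multi-attribute item with $k\in q_j\subseteq F\cup\{k\}$, delete one element of $q_j\setminus\{k\}$ from $F$. What remains is $k$-free. Taking expected sizes gives

$$\frac{K-1}2-\sum_{j:\,k\in q_j,\ |q_j|\ge2}2^{1-|q_j|}<2\log_2(J+1).$$

Sum this over the deficient $k$. An item with $w\ge2$ attributes contributes at most $w2^{1-w}\le1$ in total, which proves (4). For $u=K$, either $J>K^2$ or (4) gives $J\ge K^2/2-O(K\log K)$.

By Sperner's theorem (Sperner, 1928), the largest family of pairwise incomparable subsets of an $m$-set has $\binom m{\lfloor m/2\rfloor}$ members. Hence C1 and C2′ can be met with $2K+m_K$ items and no fewer.

Suppose that an identifiable design has $J<2K+m_K$. By Theorem 1(b) it has $u\ge1$. Adding the $2(K-u)$ pure items of the other attributes to (4) gives

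$$J\ge2K+u\left\{\frac{K-5}2-2\log_2(2K+m_K)\right\}.$$

For $K\ge50$, the expression in braces is at least $m_K$, which is a contradiction. To check this, use $m_K=8$ for $50\le K\le70$ and $m_K\le2\log_2K$ for $K>70$. ∎

### A.4 Proof of Proposition 1

We use the following result of Lovitz and Petrov (2023; Corollary 10 of the arXiv version). Consider $n\ge2$ nonzero product tensors with at least two factors, and let $d_j$ be the dimension of the span of their $j$th factors. If $n\le1+\sum_j(d_j-1)$, the tensors can be divided into two nonempty groups whose spans intersect only in zero.

Let two models with $K$ attributes give the same distribution. The $2^{K+1}$ tensors $p_\alpha P_{\theta_\alpha}$ and $-\bar p_\alpha P_{\bar\theta_\alpha}$ sum to zero. Partition them into minimal nonempty groups with sum zero. Each group contains classes of both models, because the weights are positive.

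A minimal group cannot be divided as in the quoted result, since both parts would then sum to zero. So on a group of size $n$, at most $n-2$ items have a nonconstant success probability. In total, fewer than $2^{K+1}$ items are nonconstant on some group. We can therefore choose a set $G$ of items, one for each distinct row of $Q$, that are constant on every group.

It follows that $\bar c_j=c_j$ for $j\in G$. For a class of either model, call the set of items in $G$ on which it is below the ceiling its *failure set*. Failure sets are constant on groups, so the two models have the same family of failure sets.

In the true model this family consists of the unions of columns of $Q_G$, the submatrix with rows in $G$. By incomparability, its minimal nonempty members are exactly the $K$ columns. Each of them must then be a column of $\bar Q_G$. After relabeling, $\bar Q_G=Q_G$.

In both models, $[K]$ is now the only profile with empty failure set. Likewise, $[K]\setminus\{k\}$ is the only profile whose failure set is column $k$. Each of these profiles thus forms a group of size two with its counterpart, so $\theta_\alpha=\bar\theta_\alpha$ at these profiles. Finally, (2) shows that $k\in q_j$ if and only if $\theta_{j,[K]\setminus\{k\}}<\theta_{j,[K]}$. Hence $\bar Q=Q$. ∎

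### A.5 Proofs for Section 4

*Proof of Proposition 2.* Let $P$ be the true distribution and $\hat P$ the empirical one. Up to a common constant,

$$-\ell_N(\bar Q)=N\inf\mathrm{KL}(\hat P\,\|\,P'),$$

where the infimum is over the distributions $P'$ under $\bar Q$. For $Q$, this is at most $N\,\mathrm{KL}(\hat P\|P)=O_p(1)$. So every candidate with a larger penalty than $Q$ loses with probability tending to one.

Let $\bar Q\nsim Q$ have a penalty no larger than that of $Q$. Then $\bar K\le K$. We claim that $P$ is not in the closure of the model of $\bar Q$. Otherwise, by compactness, $P$ has a representation under $\bar Q$ with nonnegative weights and with the strict inequality in (2) weakened. Lemma 1 gives $\bar K=K$ and positive weights.

Let $T_j$ be the set of competing classes at which $\bar\theta_j=\bar c_j$. For $j>2K$, the bijection in Lemma 1 gives $|T_j|=2^{K-|q_j|}$. For $j\le K$, invertibility of $\bar U$ shows that the $2^{K-1}$ vectors

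$$(\bar c_j-\bar\theta_j)\prod_{i\in I}\bar\theta_i,\qquad I\subseteq[K]\setminus\{j\},$$

are linearly independent, where products are entrywise. They all vanish on $T_j$, so $|T_j|\le2^{K-1}$. The same argument with $\bar V$ applies to $K<j\le2K$.

Since $T_j$ contains every profile $\alpha\supseteq\bar q_j$, we obtain $|\bar q_j|\ge|q_j|$ for all $j$. The bound on the penalty forces equality throughout. Then $T_j=\{\alpha:\alpha\supseteq\bar q_j\}$, so the strict inequality in (2) holds after all. Theorem 1(a) gives $\bar Q\sim Q$, a contradiction.

By the claim and Pinsker's inequality, $\inf\mathrm{KL}(\hat P\|P')$ exceeds a positive constant with probability tending to one. This outweighs a penalty difference of order $\lambda_N=o(N)$. There are finitely many candidates, so the result follows. ∎

*Proof of Proposition 3.* In the graph joining partners, a ball of radius two has at most $D^2+1$ vertices. We can therefore choose greedily $m\ge u/(D^2+1)$ deficient attributes $k_1,\dots,k_m$ at pairwise distance at least three. The sets $B_i$, consisting of $k_i$ and its partners, are disjoint.

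Coarsen the profile by forgetting attribute $k_i$ whenever none of its partners is mastered. The number of resulting cells is

$$2^K\prod_{i=1}^m(1-2^{-|B_i|})\le2^K(1-2^{-D-1})^m.$$

Within a cell, the forgotten attributes are independent. Each affects at most one item, its pure item. So each cell contributes one product distribution, with means in $[g_j,c_j]$.

Apply Lemma 2 twice, with small neighborhoods. First plant a class with means in $(c_j,1)$. Then plant a class with means in $(0,g_j)$ inside one of the other components. This adds at most $2J(J+1)$ components. Label the two planted classes $[\bar K]$ and $\emptyset$, and split other components into copies to reach $2^{\bar K}$ classes. The result satisfies (2) and (3) under the all-ones matrix. ∎

*Proof of Proposition 4.* Choose $h\ge1$ with $2^h\ge\{\Delta(1+D+h)+1\}^2$. Put $K_0=1+D+h$ and $t=\max(\Delta,D+1)K_0$.

If C1 holds, the proof of Theorem 1(b) changes two rows, each to a set of size two. Otherwise, let $k$ be deficient, and let $B$ consist of $k$, its partners, and $h$ further attributes. Then $n\le\Delta K_0$ and $|C|\le(D+1)K_0$.

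The union of $[K]\setminus B$ with any subset of the $h$ further attributes contains no partner of $k$, so it is $k$-free. There are $2^h>n(n+1)$ such sets. Hence Theorem 2 allows us to replace the rows in $\mathcal J_B$ by $C$.

Every such row is contained in $C$. The containment is strict for a row requiring $k$, because $C\supseteq B$ contains attributes that are not partners of $k$. The number of ones therefore increases, and $\bar Q\nsim Q$. ∎
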